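# The exact rate of a derivative-free descent method and its acceleration by long steps for the strongly monotone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (J. Glob. Optim. 36, 565–580, 2006) proved the convergence of a derivative-free descent method based on the $p$-norm Fischer–Burmeister function. We determine its rate for every real $p>1$ when the mapping $F$ is strongly monotone and Lipschitz continuous. If $F$ is nonzero at the solution, then from every positive starting point the error is of exact order $k^{-1/p}$, and the rescaled residual has an explicit limit. Under the same assumptions, a closely related line search gives the exact order $k^{-1/(2p)}$. We then show that the same search direction yields linear convergence under a new step-size rule, which takes finitely many long steps and requires no problem constants. When the monotonicity and Lipschitz constants are known, step-sizes alone reduce the worst-case number of iterations from order $\varepsilon^{-p}$ to $O(\log(1/\varepsilon))$, with a constant depending on the dimension. Strict complementarity is not assumed.

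**Keywords** Complementarity · Merit function · Descent method · Convergence rate · Long steps

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Its theory and applications are presented in [7]. A standard way to treat (1) uses an NCP-function, that is, a function on $\mathbb R^2$ whose zero set is $\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$. We are concerned with

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad \psi_p(a,b):=\tfrac12\phi_p(a,b)^2. \tag{2}$$

The case $p=2$ is the Fischer–Burmeister function [8], and the general case appears in [1, 3, 13]. Let $\Phi_p(x)$ have components $\phi_p(x_i,F_i(x))$. The solutions of (1) are the zeros of the merit function $\Psi_p:=\frac12\|\Phi_p\|^2$.

When $F$ is strongly monotone, $\Psi_p$ can be minimized without derivatives of $F$ by the iteration

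$$x^{k+1}=x^k+t_kd(x^k),\qquad d_i(x):=-\nabla_b\psi_p(x_i,F_i(x)). \tag{3}$$

Geiger and Kanzow [9] studied this direction for $p=2$. Chen [1] proved that $\nabla\psi_p$ is Lipschitz continuous for integers $p\ge2$. He deduced the convergence of (3) when $t_k$ is found by backtracking with the test

$$\Psi_p(x+td)\le\Psi_p(x)-\sigma t^2\|d\|^2. \tag{4}$$

Chen and Pan [3] allowed all real $p>1$ and used the test

$$\Psi_p(x+td)\le(1-\sigma t^2)\Psi_p(x). \tag{5}$$

They observed numerically that smaller values of $p$ perform better.

Linear convergence of derivative-free methods was obtained by Mangasarian and Solodov [11], by Yamada, Yamashita and Fukushima [14], and, for a penalized form of $\psi_p$, by Chen, Gao and Pan [2]. All of these methods use a different direction, which combines both partial gradients. To our knowledge, the rate of (3) itself has not been determined.

This leads to the question of the present paper: *how fast is (3), and is its speed limited by the direction or by the step-sizes?* We answer it for strongly monotone, Lipschitz continuous $F$. Let $x^*$ be the solution.

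In Sect. 4 we show that, with the test (4) and any starting point $x^0>0$,

$$\big((p-1)(t_0+\dots+t_{k-1})\big)^{1/p}\,\Phi_p(x^k)\longrightarrow-F(x^*). \tag{6}$$

If $F(x^*)\neq0$, the error is then of exact order $k^{-1/p}$, whereas the test (5) gives $k^{-1/(2p)}$. Both exponents improve as $p$ decreases, in agreement with the observation in [3]. We also give a one-dimensional lower bound for bounded step-sizes which covers a broad class of NCP-functions with locally Lipschitz gradient.

In Sect. 5 we show that the direction need not be changed. A rule with finitely many long steps makes (3) linearly convergent from every starting point. A second rule, which uses the problem constants, has logarithmic worst-case complexity in each fixed dimension. The main difficulty comes from indices with $x_i^*=F_i(x^*)=0$, which can move on many different time scales. We control them through partial sums of the merit function.

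Interlacing short and long steps is a known device for gradient descent. Kelner et al. [10] use a recursive schedule for objectives with several scales. Davis, Drusvyatskiy and Jiang [4] obtain local complexity $O(\log^2(1/\varepsilon))$ under fourth-order growth. Their results do not apply to (3), because $d$ is in general neither a gradient nor differentiable at $x^*$. Our estimate of the active indices follows the idea of Facchinei, Fischer and Kanzow [6]. For identification followed by linear convergence in degenerate primal–dual problems, see [5].

Throughout, $p>1$ is real, $\|\cdot\|$ is the Euclidean norm, and $b_+:=\max\{b,0\}$. Operations and inequalities on vectors are componentwise. For $J\subseteq\{1,\dots,n\}$, we write $J^c$ for its complement and $u_J$ for the corresponding subvector of $u$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for large $k$.

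## 2 Preliminaries

In this section we fix the setting and recall a known error bound. The following assumption is in force throughout the paper.

**Assumption 2.1** There are $0<\mu\le L$ such that, for all $x,y\in\mathbb R^n$,
$$\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

The NCP then has a unique solution $x^*$ [7, Thm. 2.3.3]. We put
$$A:=\{i:F_i(x^*)>0\},\qquad B:=A^c.$$
The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $p,\mu,L$.

For $(a,b)\ne(0,0)$ define
$$\alpha(a,b):=1-\frac{\operatorname{sgn}(a)|a|^{p-1}}{\|(a,b)\|_p^{p-1}},\qquad \lambda(a,b):=\alpha(b,a),$$
and let $\alpha(0,0)=\lambda(0,0)=1$. Both functions take values in $[0,2]$. The function $\psi_p$ is continuously differentiable [1, 3], with

$$\nabla_a\psi_p=-\alpha\phi_p,\qquad \nabla_b\psi_p=-\lambda\phi_p. \tag{7}$$

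We write $\varphi_i,\alpha_i,\lambda_i$ for the values of $\phi_p,\alpha,\lambda$ at $(x_i,F_i(x))$, so that $d_i=\lambda_i\varphi_i$. For an index set $J$, let
$$r_J(x):=\Big(\sum_{i\in J}\varphi_i^2\Big)^{1/2},\qquad Q_J(x):=\sum_{i\in J}\lambda_i\varphi_i^2=\sum_{i\in J}|d_i||\varphi_i|.$$
The subscript is omitted when $J=\{1,\dots,n\}$, so $\Psi_p=r^2/2$. Clearly

$$\|d_J\|\le2r_J,\qquad \tfrac12\|d_J\|^2\le Q_J\le r_J\|d_J\|. \tag{8}$$

The next lemma is known; see [2, 12, 13]. We include its short proof.

**Lemma 2.1**

(a) *There is $\kappa\geq1$, depending only on $p$, such that*
$$\kappa^{-1}|\min\{a,b\}|\le|\phi_p(a,b)|\le\kappa|\min\{a,b\}|.$$
*Where they are nonzero, $\phi_p(a,b)$ and $\min\{a,b\}$ have opposite signs.*

(b) *$\Phi_p$ is Lipschitz continuous with constant $L_1:=2(1+L)$, and*
$$L_1^{-1}r(x)\le\|x-x^*\|\le Cr(x).$$

*Proof* (a) Off the two nonnegative half-axes, $-\phi_p(a,b)/\min\{a,b\}$ is positive, continuous and homogeneous of degree zero. It tends to $1$ at $(1,0)$ and $(0,1)$. Compactness of the unit circle gives the claim.

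(b) The partial derivatives of $\phi_p$ are bounded by $2$, which gives the Lipschitz constant and the first inequality. Let $m:=\min\{x,F(x)\}$. The vectors $x-m$ and $F(x)-m$ are nonnegative and orthogonal, so
$$\langle x-m-x^*,\,F(x)-m-F(x^*)\rangle\le0.$$
Combining this with strong monotonicity at the points $x$ and $x^*+m$ yields

$$\mu\|x-x^*\|\le(1+\mu)\|m\|+\|F(x^*+m)-F(x^*)\|. \tag{9}$$

Finally, $\|m\|\le\kappa r(x)$ by (a). □

## 3 Properties of the merit function along the search direction

We first describe how $d$ degenerates near the half-axis $a=0<b$. We then estimate the change of each partial residual $r_J$ along $d$.

**Lemma 3.1**

(a) *As $a/b\to0$ with $b>0$,*
$$\phi_p(a,b)=-a(1+o(1)),\qquad \lambda(a,b)=\frac{p-1}{p}\Big|\frac ab\Big|^p(1+o(1)).$$

(b) *On $\mathbb R^2$ we have $\alpha+\lambda\ge c$ and $\lambda\cdot(|\phi_p|+b_+)^p\ge c|\phi_p|^p$.*

(c) *Let $F_i(x)>0$. Then $d_i(x)=0$ if $x_i=0$, and $x_id_i(x)<0$ otherwise.*

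(d) *If $x_i>0$ and $0<t\le1$, then $x_i+td_i(x)>0$.*

*Proof* For $b>0$ we have
$$\phi_p=b(1+|a/b|^p)^{1/p}-b-a,\qquad \lambda=1-(1+|a/b|^p)^{-(p-1)/p}.$$
This gives (a) and, with Lemma 2.1(a), also (c).

For (b) it suffices to consider the unit circle. There $\alpha$ vanishes only at $(1,0)$ and $\lambda$ only at $(0,1)$, which proves the first inequality. The second holds near $(0,1)$ by (a), and elsewhere because $\lambda$ is bounded away from zero.

For (d), let $a>0$. If $b\le0$, then $\lambda\phi_p\ge0$. If $b>0$, then $-a<\phi_p<0$ and $0<\lambda<1$. In both cases $a+t\lambda\phi_p>0$. □

**Lemma 3.2** *For every $x$ and every index set $J$,*

$$r_J^{p+2}\le C\,Q_J\,\big(r_J+\|F_J(x)_+\|\big)^p. \tag{10}$$

*In particular,*

$$r^{p+2}\le C\,Q\,\big(r+\|F(x^*)\|\big)^p,\qquad r_B^{p+2}\le C\,Q\,r^p. \tag{11}$$

*Proof* Put $w_i:=|\varphi_i|+F_i(x)_+$, and sum over the indices $i\in J$ with $\varphi_i\ne0$. Hölder's inequality gives
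$$r_J^2\le\Big(\sum|\varphi_i|^{p+2}w_i^{-p}\Big)^{2/(p+2)}\Big(\sum w_i^2\Big)^{p/(p+2)}.$$
The first sum is at most $CQ_J$ by Lemma 3.1(b), and (10) follows. For (11), use $\|F(x)-F(x^*)\|\le Cr(x)$ and $F_B(x^*)=0$. □

For a point $x$ and $t>0$, write
$$d:=d(x),\qquad \Delta F:=F(x+td)-F(x),\qquad z_i:=(x_i,F_i(x)),\qquad h_i:=(td_i,\Delta F_i).$$
We measure the total linearization error by
$$E(x,t):=\sum_{i=1}^n\big|\psi_p(z_i+h_i)-\psi_p(z_i)-\langle\nabla\psi_p(z_i),h_i\rangle\big|.$$
It can be computed from $F(x)$ and $F(x+td)$. For integers $p\ge2$, the next lemma follows from the Lipschitz continuity of $\nabla\psi_p$ [1, Lemma 3.1]. That property fails for $p<2$, so we give a proof for all $p>1$.

**Lemma 3.3** *Let $\nu:=\min\{p,2\}$. Then $E(x,t)\le Ct^\nu\|d\|^2$ for $0<t\le1$.*

*Proof* We claim that, for $z,h\in\mathbb R^2$ and with the convention $0^0=1$,

$$|\psi_p(z+h)-\psi_p(z)-\langle\nabla\psi_p(z),h\rangle|\le C\big(\|h\|^2+|\nabla_b\psi_p(z)|^{2-\nu}\|h\|^\nu\big). \tag{12}$$

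If $\|h\|\ge\|z\|/4$, each term on the left is $O(\|h\|^2)$. By homogeneity we may therefore assume $\|z\|=1$ and $\|h\|<1/4$.

On the disc of radius $1/2$ about $(0,1)$ we have $|\phi_p|\le2|a|$ and, for $a\ne0$, $\|\nabla^2\phi_p\|\le C(1+|a|^{p-2})$. Hence
$$\nabla^2\psi_p=\nabla\phi_p\nabla\phi_p^T+\phi_p\nabla^2\phi_p$$
is bounded there off the line $a=0$. Since $\nabla\psi_p$ is continuous, it is Lipschitz continuous on this disc. The same holds about $(1,0)$ by symmetry. This proves (12) when $z$ is within distance $1/4$ of either point.

For all other unit vectors $z$, we have $|\nabla_b\psi_p(z)|\ge c$. By (7), $\nabla\psi_p$ is Hölder continuous with exponent $\nu-1$ on the annulus $1/2\le\|z\|\le2$. So (12) holds in this case too.

Now sum (12) over $i$, apply Hölder's inequality, and use $\sum_i\|h_i\|^2\le(1+L^2)t^2\|d\|^2$. □

**Definition 3.1** A step-size $t\in(0,1]$ is called *short* at $x$ if

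$$E(x,t)\le\tfrac12\langle d,\Delta F\rangle. \tag{13}$$

**Lemma 3.4** *Let $\theta:=\mu/(4L)$.*

(a) *There is $\tau\in(0,1]$, depending only on $p,\mu,L$, such that every $t\in(0,\tau]$ is short at every $x$.*

(b) *If $t$ is short at $x$ and $\|d_{J^c}\|\le\theta\|d\|$, then*

$$r_J(x+td)^2\le r_J(x)^2-c\,t\,Q_J(x). \tag{14}$$

*In particular, (14) holds for $J=\{1,\dots,n\}$ whenever $t$ is short.*

(c) *For every $t\in(0,1]$,*

$$\Psi_p(x+td)\le\Psi_p(x)-c\,t\,Q(x)+Ct^\nu\|d\|^2. \tag{15}$$

*Proof* Strong monotonicity gives $\langle d,\Delta F\rangle\ge\mu t\|d\|^2$. Since $\nu>1$, part (a) follows from Lemma 3.3.

By (7) and $\|\Delta F\|\le Lt\|d\|$,
$$\tfrac12r_J(x+td)^2-\tfrac12r_J(x)^2\le-t\sum_{i\in J}\alpha_i\lambda_i\varphi_i^2-\langle d,\Delta F\rangle+Lt\|d_{J^c}\|\|d\|+E(x,t).$$
Under the hypotheses of (b), the last three terms add up to at most $-\frac\mu4t\|d\|^2$. Moreover, Lemma 3.1(b) gives
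$$\sum_{i\in J}\alpha_i\lambda_i\varphi_i^2+\|d_J\|^2=\sum_{i\in J}(\alpha_i+\lambda_i)\lambda_i\varphi_i^2\ge cQ_J.$$
This proves (b). For (c), take $J=\{1,\dots,n\}$ in both displays and apply Lemma 3.3. □

With step-sizes bounded away from zero, descent of $\Psi_p$ shows that the directions are square summable. In Sect. 5 we need them to be summable. We obtain this from a Lyapunov function built from the sorted components of the residual.

**Proposition 3.1** *If every $t_k$ in (3) is short at $x^k$, then*
$$\sum_k\|x^{k+1}-x^k\|\le C_n\,r(x^0),$$
*where $C_n$ depends only on $n,p,\mu,L$.*

*Proof* For $1\le j\le n$, let $\rho_j(x):=\min_{|J|=j}r_J(x)$. Each $\rho_j$ is Lipschitz continuous with constant $L_1$.

Consider a short step $x^+=x+td$ with $d\ne0$. Number the indices so that $|\varphi_1|\le\dots\le|\varphi_n|$ at $x$. Then $\rho_j(x)=r_{J_j}(x)$, where $J_j:=\{1,\dots,j\}$. Let $m$ be the largest index with
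$$|d_m|\ge\theta\|d\|/\sqrt n.$$
Such an index exists because $\theta<1$.

For $j\ge m$ we have $\|d_{J_j^c}\|\le\theta\|d\|$, so (14) gives $\rho_j(x^+)\le\rho_j(x)$. For $j=m$ it gives more. Since $0<\rho_m(x)\le\sqrt n\,|\varphi_m|$,
$$\rho_m(x)^2-\rho_m(x^+)^2\ge ct|d_m||\varphi_m|\ge\frac{c\theta}{n}\,t\|d\|\,\rho_m(x).$$
Thus $\rho_m(x^+)\le\rho_m(x)-\delta t\|d\|$, where $\delta:=c\theta/(2n)$. For $j<m$ we use only $\rho_j(x^+)\le\rho_j(x)+L_1t\|d\|$.

Put $w:=1+2L_1/\delta$ and $W:=\sum_{j=1}^nw^j\rho_j$. Since $L_1\sum_{j<m}w^j\le\delta w^m/2$, we obtain
$$W(x^+)\le W(x)-\tfrac\delta2\|x^+-x\|.$$
The function $W$ depends neither on the numbering nor on $m$. Summing over the steps and using $0\le W\le nw^nr$ completes the proof. □

## 4 The rate of the descent method

We now consider the method of [1] with zero stopping tolerance. If it reaches $x^*$, we let it continue as a constant sequence. In this section, constants may also depend on $\sigma$ and $\beta$.

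**Algorithm 4.1**

(Step 0) Choose $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. Set $k:=0$.

(Step 1) Let $d^k:=d(x^k)$.

(Step 2) Let $t_k$ be the largest of $1,\beta,\beta^2,\dots$ which satisfies (4) at $x^k$.

(Step 3) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

For any sequence of the form (3), we write
$$r_k:=r(x^k),\qquad T_k:=\sum_{l<k}t_l,\qquad \xi_k:=\big((p-1)T_k\big)^{1/p}.$$
We begin with the components that belong to $A$.

**Lemma 4.1** *Let $\{x^k\}$ satisfy (3) with $0<t_k\le1$, and suppose that $x^k\to x^*$. For each $i\in A$, $\operatorname{sgn}(x_i^k)$ is eventually equal to a constant $s_i\in\{-1,0,1\}$, and*
$$\xi_kx_i^k\to s_iF_i(x^*).$$
*If some $s_i$ is nonzero, then $T_k\to\infty$. If $x^0>0$, then $s_i=1$ for all $i\in A$.*

*Proof* We have $x_i^k\to0$ and $F_i(x^k)\to F_i(x^*)>0$. By Lemma 3.1(a),
$$x_i^{k+1}=x_i^k\Big[1-t_k\frac{p-1}{p}\Big|\frac{x_i^k}{F_i(x^*)}\Big|^p(1+o(1))\Big].$$
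The bracket tends to $1$, so the sign is eventually constant. The limit is trivial if $s_i=0$. Otherwise,
$$|x_i^{k+1}|^{-p}-|x_i^k|^{-p}=(p-1)F_i(x^*)^{-p}\,t_k\,(1+o(1)).$$
Since $|x_i^k|^{-p}\to\infty$, summation gives both $T_k\to\infty$ and the stated limit. The last assertion follows from Lemma 3.1(d). □

The next result is a global bound whose constants do not depend on the dimension.

**Proposition 4.1** *Under Assumption 2.1, the step-sizes of Algorithm 4.1 satisfy $t_k\ge\underline t>0$. Moreover, for every $\varepsilon>0$, we have $\|x^k-x^*\|\le\varepsilon$ whenever*
$$k\ge C\left[\log\Big(2+\frac{\|x^0-x^*\|}{\varepsilon}\Big)+\Big(\frac{\|F(x^*)\|}{\varepsilon}\Big)^p\right].$$
*The constants $\underline t$ and $C$ depend only on $p,\mu,L,\sigma,\beta$.*

*Proof* By (15) and $Q\ge\|d\|^2/2$, the test (4) holds for all $t$ below a positive constant. This gives $\underline t$.

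The test now bounds $\|d^k\|^2$ by $C(\Psi_p(x^k)-\Psi_p(x^{k+1}))$. Inserting this bound into (15), we obtain

$$r_{k+1}^2\le r_k^2-c\,Q(x^k). \tag{16}$$

With $\gamma:=\|F(x^*)\|$, the first inequality in (11) yields
$$r_{k+1}^2\le r_k^2\Big[1-c\Big(\frac{r_k}{r_k+\gamma}\Big)^p\Big].$$
Hence, for any $\rho>0$, at most $C(1+(\gamma/\rho)^p)$ iterates satisfy $\rho<r_k\le2\rho$.

By Lemma 2.1(b), there is a constant $c_0$ such that $r_k\le c_0\varepsilon$ implies $\|x^k-x^*\|\le\varepsilon$. Sum the preceding count over the values $\rho=2^jc_0\varepsilon<r_0$, $j\ge0$, and use $r_0\le L_1\|x^0-x^*\|$. □

The following dichotomy shows that the exponent $p$ is attained on every problem with $F(x^*)\ne0$.

**Proposition 4.2** *Under Assumption 2.1, let $\{x^k\}$ be generated by Algorithm 4.1. With $s_i$ as in Lemma 4.1, define $v_i:=s_iF_i(x^*)$ for $i\in A$, and $v_B:=0$.*

(a) *If $v=0$, then $\Psi_p(x^{k+1})\le(1-c)\Psi_p(x^k)$ for all large $k$.*

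(b) *If $v\ne0$, then $\|x^k-x^*\|\asymp k^{-1/p}$ and $\xi_k\Phi_p(x^k)\to-v$.*

(c) *If $v\neq0$ and $F$ is differentiable at $x^*$ with Jacobian $H$, then $\xi_k(x^k-x^*)$ converges to the unique solution $h$ of*

$$h_A=v_A,\qquad (Hh)_i=0\ \text{ if }x_i^*>0,\qquad \min\{h_i,(Hh)_i\}=0\ \text{ if }x_i^*=F_i(x^*)=0. \tag{17}$$

*If $x^0>0$, then $v=F(x^*)$ and (6) holds.*

*Proof* (a) For large $k$ we have $x_A^k=0$ and $F_A(x^k)>0$, so $r_B(x^k)=r_k$. The second inequality in (11) gives $Q(x^k)\ge cr_k^2$, and (16) applies.

(b) Lemmas 3.1(a) and 4.1 give $\xi_k\Phi_p(x^k)_A\to-v_A$. Proposition 4.1 gives $T_k\asymp k$ and $r_k=O(k^{-1/p})$. Therefore $\|x^k-x^*\|\asymp r_k\asymp k^{-1/p}$.

It remains to prove that $\xi_kr_B(x^k)\to0$. Fix $\delta\in(0,1)$. By (11) and (16),
$$r_B(x^l)\ge\delta r_l\quad\Longrightarrow\quad r_{l+1}^2\le(1-c\delta^{p+2})r_l^2.$$
Since $r_k\asymp k^{-1/p}$, there is $c_0>0$ such that $\liminf_k r_k/r_{k-N}\ge c_0$ for every fixed $N$. Choose $N$ with $(1-c\delta^{p+2})^N<c_0^2$. For every large $k$, some $l\in\{k-N,\dots,k-1\}$ must then satisfy $r_B(x^l)<\delta r_l$. For this $l$,
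$$r_k^2\le r_l^2\le\frac{r_A(x^l)^2}{1-\delta^2}.$$
As $\xi_l/\xi_k\to1$, it follows that
$$\limsup_k\xi_k^2r_k^2\le\frac{\|v\|^2}{1-\delta^2}.$$
Let $\delta\to0$ and subtract $\xi_k^2r_A(x^k)^2\to\|v\|^2$. This proves (b).

(c) The vectors $h^k:=\xi_k(x^k-x^*)$ are bounded. For $i\in B$ we have $\xi_kF_i(x^k)=(Hh^k)_i+o(1)$. By (b) and Lemma 2.1(a), we also have $\min\{\xi_kx_i^k,\xi_kF_i(x^k)\}\to0$. Thus every accumulation point of $\{h^k\}$ solves (17).

The difference $u$ of two solutions of (17) satisfies $u_i(Hu)_i\le0$ for all $i$. Since $\langle u,Hu\rangle\ge\mu\|u\|^2$, we get $u=0$. This proves (c).

The final assertion follows from Lemma 4.1, (a) and (b). □

Although the tests (4) and (5) look alike, they lead to different exponents.

**Proposition 4.3** *Under Assumption 2.1, suppose that $F(x^*)\ne0$ and $x^0>0$. If (4) is replaced by (5) in Algorithm 4.1, then $T_k\asymp\sqrt k$ and $\|x^k-x^*\|\asymp k^{-1/(2p)}$.*

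*Proof* Here constants may depend on $F$ and $x^0$. The iterates stay positive, so $0<r_k\le r_0$, and (11) gives $Q(x^k)\ge cr_k^{p+2}$. By Lemma 3.4, every $t\le\min\{\tau,cr_k^p\}$ satisfies (5). Hence $t_k\ge cr_k^p$. Furthermore,
$$r_{k+1}^2\le r_k^2(1-ct_kr_k^p).$$
This follows from (14) if $t_k\le\tau$, and from (5) if $t_k>\tau$. Consequently $r_{k+1}^{-p}\ge r_k^{-p}+ct_k$, so $r_k^{-p}\ge cT_k$. Together with $t_k\ge cr_k^p$, this forces $r_k\to0$.

Lemma 4.1 now shows that $T_k\to\infty$ and $r_k\asymp T_k^{-1/p}$. In particular, $t_k\ge c/T_k$ for large $k$, which gives $T_k^2\ge ck$.

For the reverse bound, let $k$ be large and let $l$ be the first index with $T_l\ge T_k/2$. By (5),
$$\exp\Big(\sigma\sum_{j=l}^{k-1}t_j^2\Big)\le\frac{r_l^2}{r_k^2}\le C.$$
The Cauchy–Schwarz inequality then gives $(T_k/2-1)^2\le(T_k-T_l)^2\le Ck$. □

One might hope to obtain linear convergence by replacing $\psi_p$ with another smooth NCP-function. Recall that a function is $LC^1$ if its gradient exists and is locally Lipschitz continuous. The next result shows that this property itself forces a sublinear rate, provided the direction vanishes only at solutions.

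**Proposition 4.4** *Let $\psi:\mathbb R^2\to\mathbb R_+$ be an $LC^1$ NCP-function such that $\nabla_b\psi\ne0$ wherever $\psi\ne0$. For almost every $q>0$, the problem with $n=1$, $F(x)=x+q$ and $x^*=0$ has the following property. Every sequence*
$$x^{k+1}=x^k-t_k\nabla_b\psi(x^k,F(x^k))$$
*with positive, bounded step-sizes and with $x^k\ne0$ for all $k$ satisfies $\limsup_k k|x^k|>0$.*

*Proof* Constants in this proof may depend on $\psi$, the values of $q$ considered, and the bound on the step-sizes. Put
$$G_q(a):=|\nabla_b\psi(a,a+q)|,\qquad I(q,\varepsilon):=\int_{-\varepsilon}^{\varepsilon}G_q(a)\,da.$$
Fix $0<q_1<q_2$. Both $\psi$ and $\nabla\psi$ vanish on the half-axis $a=0<b$. Hence $0\le\psi(a,a+q)\le Ca^2$ for $|a|\le q_1/2$ and $q\in[q_1,q_2]$.

For such $a\ne0$, the function $q\mapsto\psi(a,a+q)$ has a nonvanishing derivative, so it is monotone. Therefore $\int_{q_1}^{q_2}G_q(a)\,dq\le Ca^2$, and
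$$\int_{q_1}^{q_2}I(q,\varepsilon)\,dq\le C\varepsilon^3\qquad(\varepsilon\le q_1/2).$$
Let $\varepsilon_j:=2^{-j}$. Tonelli's theorem and Fatou's lemma show that, for almost every $q>0$,

$$\sum_{j\ge0}\varepsilon_j^{-2}I(q,\varepsilon_j)<\infty,\qquad \liminf_j\varepsilon_j^{-3}I(q,\varepsilon_j)<\infty. \tag{18}$$

Fix such a $q$. We may assume $x^k\to0$. Let $S_k$ be the segment between $x^k$ and $x^{k+1}$, and let $u_k=t_kG_q(x^k)$ be its length. If $\ell$ is a Lipschitz constant of $G_q$ near $0$, then $G_q\ge G_q(x^k)/2$ within distance $G_q(x^k)/(2\ell)$ of $x^k$. Since the step-sizes are bounded, for large $k$ we get

$$u_k^2\le C\int_{S_k}G_q(a)\,da. \tag{19}$$

Also $S_k\subseteq[-C|x^k|,C|x^k|]$, because $G_q(0)=0$. The first part of (18) implies $I(q,\varepsilon)=o(\varepsilon^2)$, so $u_k=o(|x^k|)$. Thus the iterates eventually stay on one side of $0$. On that side, $\nabla_b\psi(a,a+q)$ has constant sign near $0$. Hence $|x^k|$ eventually decreases, and the segments $S_k$ do not overlap.

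Take $j$ large along a subsequence realizing the second part of (18), and let $K_j:=\{k:\varepsilon_j/2<|x^k|\le\varepsilon_j\}$. From $u_k=o(|x^k|)$ and (19),
$$\sum_{k\in K_j}u_k\ge\varepsilon_j/4,\qquad \sum_{k\in K_j}u_k^2\le C\varepsilon_j^3.$$
By the Cauchy–Schwarz inequality, $|K_j|\ge c/\varepsilon_j$. The largest $k\in K_j$ therefore satisfies $k|x^k|\ge c$. □

The order $1/k$ in Proposition 4.4 is attained. For $\psi=\psi_2+\frac12(a_+b_+)^2$ we have $\nabla_b\psi(a,a+q)=qa^2(1+o(1))$ as $a\downarrow0$. Unit steps from a small $x^0>0$ then give $kx^k\to1/q$.

## 5 A method with long steps

We now keep $\psi_p$ and the direction $d$, and drop the bound on the step-sizes. By Lemma 3.1(c), a component with $x_i=0$ stays at zero as long as $F_i>0$. A single step of size $-x_i/d_i$ can therefore remove a slow component. This step-size is very large near $x^*$, so it can be used only when all other components of $d$ are small enough. Proposition 3.1 guarantees that this occurs.

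**Algorithm 5.1**

(Step 0) Choose $x^0\in\mathbb R^n$, $\beta\in(0,1)$ and $\omega_0>0$. Set $\omega:=\omega_0$ and $k:=0$.

(Step 1) Stop if $r(x^k)=0$. Otherwise let $d^k:=d(x^k)$ and
$$I_k:=\big\{i:\ x_i^k\ne0,\ F_i(x^k)>\sqrt{r(x^k)}\big\}.$$

(Step 2) If $k$ is even or $I_k=\emptyset$, go to Step 3. Otherwise let $t:=\min_{i\in I_k}(-x_i^k/d_i^k)$. If
$$r(x^k+td^k)\le r(x^k)+\omega,$$
then set $t_k:=t$, halve $\omega$, and go to Step 4. We call this a *long step*.

(Step 3) Let $t_k$ be the largest of $1,\beta,\beta^2,\dots$ which satisfies (13) at $x^k$.

(Step 4) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

The ratios in Step 2 are positive by Lemma 3.1(c). The algorithm uses only values of $F$, and it does not use $\mu$ or $L$. A long step may increase $\Psi_p$.

**Proposition 5.1** *Under Assumption 2.1, Algorithm 5.1 either stops at $x^*$ or generates a sequence converging R-linearly to $x^*$. It takes only finitely many long steps. If it does not stop, then for all large $k$,*
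$$x_A^k=0\qquad\text{and}\qquad\Psi_p(x^{k+1})\le(1-c)\Psi_p(x^k).$$
*The constant $c\in(0,1)$ and a bound on the number of evaluations of $F$ per iteration depend only on $p,\mu,L,\beta$.*

*Proof* By Lemma 3.4, every step-size from Step 3 is at least $\beta\tau$ and satisfies (16). This also bounds the number of evaluations. Assume that the algorithm does not stop.

We first prove convergence. The increases of $r_k$ add up to at most $2\omega_0$, so $\{r_k\}$ converges. Every even step is short, and hence $Q(x^{2k})\to0$ by (16). By (11), $r_k\to0$, so $x^k\to x^*$.

Next we count the long steps. For $i\in B$ we have $|F_i(x^k)|\le Cr_k$. Thus, for large $k$, the inequality $F_i(x^k)>\sqrt{r_k}$ holds exactly when $i\in A$, and
$$I_k=\{i\in A:x_i^k\ne0\}.$$
From then on $I_{k+1}\subseteq I_k$ by Lemma 3.1(c), and each long step makes this inclusion strict. So there are finitely many long steps. Eventually $\omega$ equals a constant $\bar\omega>0$ and $I_k$ equals a fixed set $I$.

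Suppose that $I$ contains an index $i$. Apply Lemma 4.1 to a tail of the sequence which contains only short steps. With Lemma 3.1(a), it gives
$$-\frac{x_i^k}{d_i^k}=\frac p{p-1}\Big|\frac{F_i(x^*)}{x_i^k}\Big|^p(1+o(1))=O(k).$$
So the trial value $t$ in Step 2 is $O(k)$. Proposition 3.1, applied to the same tail, gives $\sum_k\|d^k\|<\infty$. Since $\sum_{k\text{ odd}}1/k$ diverges, $k\|d^k\|\to0$ along a subsequence of odd indices. Far enough along this subsequence,
$$r(x^k+td^k)-r(x^k)\le L_1t\|d^k\|\le\bar\omega.$$
Another long step is then accepted, which is a contradiction.

Hence $I=\emptyset$. For large $k$ we have $x_A^k=0$ and $r_B(x^k)=r_k$, so (11) and (16) give $r_{k+1}^2\le(1-c)r_k^2$. The R-linear convergence follows from Lemma 2.1(b). □

The following example explains why Step 3 uses (13). The finite length property of Proposition 3.1 fails for the test (4).

**Example 5.1** Let $p\ge2$, $\beta=1/2$ and $F(x)=(x_1+1,\,3(x_2-1))$, so that $x^*=(0,1)$. Write $y:=x_2-1$, and start Algorithm 4.1 close to $x^*$ with $x_1>0$ and $y\ne0$.

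Near $x^*$ we have $d_2=-3y(1+o(1))$. Since $|1-3t|\ge1/4$ for all trial step-sizes, $|y_{k+1}|\ge|y_k|/5$. A unit step decreases the first term of $\Psi_p$ by at least $cx_1^{p+2}$ and changes the second by $O(y^2)$. Also $\|d\|^2=O(y^2+x_1^{2p+2})$. Hence the unit step is accepted whenever $y^2/x_1^{p+2}$ is below a small constant, and in that case $|y_{k+1}|\ge\frac32|y_k|$.

Since $x_1^k$ decreases, the ratio $|y_k|/(x_1^k)^{1+p/2}$ stays bounded away from zero. By Lemma 4.1 and Proposition 4.1,
$$\|x^{k+1}-x^k\|\ge c|y_k|\ge ck^{-1/2-1/p}$$
for large $k$. The path therefore has infinite length.

Proposition 5.1 does not bound the time at which linear convergence begins. We finally show that, when $\mu$ and $L$ are known, there is a logarithmic bound for the whole run. It is independent of the smallest positive component of $F(x^*)$. The step-sizes are constructed recursively.

**Lemma 5.1** *For $0\le m\le n$ there are constants $K_m,D_m,N_m$, depending only on $m,p,\mu,L$, with the following property. Given $\eta>0$ and an index set $J$ with $|J|=m$, there is a procedure $\mathcal P(J)$ which, from any point $x$, takes finitely many steps (3) with positive step-sizes and ends at a point $y$ such that:*

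(a) *$\|d_J(y)\|\le K_m\big(\eta+\|d_{J^c}(y)\|\big)$;*

(b) *the path has length at most $D_mr_J(x)$;*

(c) *there are at most $N_m\log(2+r_J(x)/\eta)$ steps, and at most $2^m-1$ step-sizes differ from $\tau$.*

*Proof* For $m=0$, take no step and let all constants be zero. Let $m\ge1$, and write $K:=K_{m-1}$ and $D:=D_{m-1}$. Define
$$D':=D+(2K+2)(\kappa+D),\qquad D'':=D'+D(1+L_1D'),$$
$$M:=\kappa+LD'',\qquad K_m:=\max\{2K+1,1/\theta\}.$$

*First phase.* Take steps of size $\tau$ as long as the current point satisfies

$$r_J>\eta,\qquad \|d_{J^c}\|\le\theta\|d\|,\qquad F_i\le Mr_J\ \text{ for all }i\in J. \tag{20}$$

At such a point, (10) gives $Q_J\ge c(1+M\sqrt m)^{-p}r_J^2$. By (14), each step multiplies $r_J$ by at most $1-\delta$, where $\delta\in(0,1)$ depends only on $m,p,\mu,L$. Also $\|d\|\le\|d_J\|/(1-\theta)\le4r_J$. So this phase has $O(\delta^{-1}\log(2+r_J(x)/\eta))$ steps and length at most $4r_J(x)/\delta$.

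Let $u$ be its end point, and put $\rho:=r_J(u)\le r_J(x)$. If the first condition in (20) fails at $u$, then $\|d_J\|\le2\eta$. If the second fails, then $\|d_J\|\le\|d_{J^c}\|/\theta$. In either case (a) holds, and we stop.

*Second phase.* Otherwise $\rho>0$, and there is $j\in J$ with $F_j(u)>M\rho$. Since $|\min\{u_j,F_j(u)\}|\le\kappa\rho$ and $M\ge\kappa$, we have $|u_j|\le\kappa\rho$.

Let $J':=J\setminus\{j\}$, and run $\mathcal P(J')$ from $u$. It ends at a point $u'$ with $\|u'-u\|\le D\rho$. Hence $|u'_j|\le(\kappa+D)\rho$ and $F_j(u')>0$. At $u'$ we have

$$\|d_{J'}\|\le K\big(\eta+\|d_{J^c}\|+|d_j|\big). \tag{21}$$

If $|d_j|\le\eta+\|d_{J^c}\|$ at $u'$, then (21) gives (a), and we stop.

Otherwise (21) gives $\|d\|\le(2K+2)|d_j|$ at $u'$. Take the step of size $-u_j'/d_j(u')$, which is positive by Lemma 3.1(c). Its length is at most $(2K+2)|u_j'|$. It leads to a point $u''$ with
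$$u''_j=0,\qquad \|u''-u\|\le D'\rho,\qquad r_{J'}(u'')\le(1+L_1D')\rho.$$
Run $\mathcal P(J')$ once more, from $u''$, and let $y$ be its end point.

The entire second phase has length at most $D''\rho$. Therefore $F_j>M\rho-LD''\rho>0$ at all of its iterates. By Lemma 3.1(c), the $j$th component stays zero from $u''$ on, and $d_j(y)=0$. Property (a) for $J'$ now gives (a) for $J$.

In all cases, (b) holds with $D_m:=4/\delta+D''$. For (c), we add the steps of the first phase, of at most two calls of $\mathcal P(J')$, and at most one further step. Each call starts with $r_{J'}\le(1+L_1D')r_J(x)$, which gives a suitable $N_m$. At most $2(2^{m-1}-1)+1$ step-sizes differ from $\tau$. □

**Proposition 5.2** *Under Assumption 2.1, let $x^0\in\mathbb R^n$ and $\varepsilon>0$. There is a step-size rule for (3), using only $n,p,\mu,L,\varepsilon$, the iterates and the values of $F$ at them, which stops at a point $y$ with $\|y-x^*\|\le\varepsilon$ after at most*
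$$C_n\log\Big(2+\frac{\|x^0-x^*\|+\|F(x^*)\|}{\varepsilon}\Big)$$
*steps. Here $C_n$ depends only on $n,p,\mu,L$. All step-sizes are positive, and all but at most $2^n-1$ of them equal $\tau$.*

*Proof* In this proof, $c_n$ and $C_n$ denote constants depending only on $n,p,\mu,L$. Put $R:=r(x^0)+\|F(x^0)\|$. We may assume $R>0$. Run $\mathcal P(\{1,\dots,n\})$ from $x^0$. Lemma 5.1 gives $\|d(y)\|\le K_n\eta$ and $\|y-x^0\|\le D_nR$, so $r(y)+\|F(y)\|\le C_nR$. By (8) and (10),
$$r(y)^{p+1}\le C\|d(y)\|\big(r(y)+\|F(y)\|\big)^p\le C_n\eta R^p.$$
Choose $\eta:=c_n\varepsilon^{p+1}/R^p$ with $c_n$ small enough. Lemma 2.1(b) then gives $\|y-x^*\|\le\varepsilon$.

The number of steps is at most $N_n\log(2+R/\eta)\le C_n\log(2+R/\varepsilon)$. Finally, $R\le(L_1+L)\|x^0-x^*\|+\|F(x^*)\|$. □

**Remark 5.1** Propositions 4.1–4.3 and 5.1 remain true if the strongly monotone mapping $F$ is only locally Lipschitz continuous. This includes the continuously differentiable mappings considered in [1]. Indeed, (9) uses no Lipschitz constant and shows that the level sets of $r$ are bounded. The iterates stay in one such level set. The proofs use the Lipschitz property only at the iterates, at trial points with $t\le1$, at $x^*$, and at the points $x^*+m$ in (9). We may therefore take for $L$ a Lipschitz constant on a ball containing these points.

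## 6 Conclusions

We have determined how the step-size rule governs the speed of the direction $-\nabla_b\psi_p$ on strongly monotone, Lipschitz continuous problems. If $F(x^*)\ne0$ and the starting point is positive, the tests (5) and (4) give errors of exact order $k^{-1/(2p)}$ and $k^{-1/p}$, respectively. With a modified line search and finitely many long steps, the same direction converges linearly from every starting point, even at degenerate solutions.

The asymptotic ratio in Proposition 5.1 does not depend on $n$. In contrast, the constant produced by the recursion behind Proposition 5.2 grows very quickly with $n$, and we do not know whether a polynomial dependence is possible. We have not compared Algorithm 5.1 numerically with the methods of [2, 11, 14], and we make no claim about their relative practical performance.
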